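\documentclass[journal,12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newcommand{\ssp}[1]{\mathscr{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Geometric Condition for Fault Detectability and
Isolability of Two-Dimensional (2D) Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baniamerian, Meskin and Khorasani showed that a fault of a two-dimensional (2D)
Fornasini-Marchesini system is detectable and isolable if and only if one of its
signatures lies outside the smallest unobservability subspace that contains the
signatures of the other fault. Here, as in their proof, these properties are
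defined through the invariant unobservable subspace, and stability is not
required. We give a self-contained proof based on two short lemmas. The first
shows that the subspace returned by the standard algorithm is invisible to every
output injection design, and every filter, to which the signatures of the other
fault are invisible. The second shows that one explicit design, built from a
single projection, sees everything else. The existence of the smallest
unobservability subspace, the correctness of the algorithm and both directions
of the theorem follow together. An example shows that both directions fail if
the geometric definition is replaced by an input-output one.
\end{abstract}

\begin{IEEEkeywords}
2D systems, Fornasini-Marchesini model, fault detection and isolation, geometric
approach, unobservability subspace.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{basic} task in fault detection and isolation (FDI) is to
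generate a residual that responds to one fault and ignores another. For
one-dimensional (1D) linear systems, Massoumnia, Verghese and Willsky
\cite{MassThesis,MVW} reduced this task to a test on one subspace, the smallest
unobservability subspace that contains the signature of the fault to be ignored.
Their work builds on the geometric theory of Basile and Marro \cite{BM} and of
Wonham and Morse \cite{Wonham}.

The geometric method has since been developed for nonlinear \cite{DPI},
parameter-varying \cite{BBS}, Markovian jump \cite{MK}, Riesz spectral
\cite{Riesz} and switching \cite{CPZ} systems. Baniamerian, Meskin and Khorasani
brought it to 2D systems, first for the Roesser model \cite{ACC} and then for
the Fornasini-Marchesini model II (FMII) \cite{BMK}; see also \cite{BMKnD}. The
main result of \cite{BMK} is its Theorem~4, a necessary and sufficient condition
for a fault to be detectable and isolable.

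The proof in \cite{BMK} follows the classical order. It first sets up a theory
of conditioned invariant and unobservability subspaces, using an infinite
dimensional representation of the plant and referring to \cite{ACC} for the
correctness of the key algorithm. It then shows that an arbitrary filter gives
rise to an unobservability subspace, so that minimality can be invoked.

In this paper we start instead from the output of the algorithm and compare it
directly with the set of states that a design cannot see. The contributions are
the following.
\begin{enumerate}
\item Theorem~4 of \cite{BMK}, in the geometric sense of
Definition~\ref{def:fdi} below, is proved by elementary linear algebra. The
proof includes the existence and the computation of the smallest unobservability
subspace. It covers filters of every order and assumes neither observability nor
commutativity of the state matrices.
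\item Minimality of that subspace and necessity of the condition are obtained
from the same lemma. The structural results that precede the theorem in the
classical order become a corollary.
\item An example shows that the theorem cannot be strengthened to a statement
about input-output behavior.
\end{enumerate}

The ingredients are classical, and only the organization of the argument is
claimed as new. The two recursions are those of \cite{BMK} and go back to
\cite{BM,Wonham,MassThesis}. De Persis and Isidori \cite{DPI} also take such a
recursion, in dual form, as their starting point. The first step of
Lemma~\ref{lem:lower} is the standard link between dynamic extensions and
conditioned invariance \cite{Schumacher,BM}, which also appears in
\cite[Lemma~6]{BMK}. The projection in Lemma~\ref{lem:upper} is familiar from
unknown input observers \cite{DZX,CPZh}. The output injection it produces is the
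usual one for a conditioned invariant subspace (see, e.g.,
\cite[Lemma~6]{Riesz}), and the quotient filter is that of \cite{MVW,BMK}.

Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:inv} proves
the two lemmas. Section~\ref{sec:main} deduces the theorem, compares the proof
with earlier ones and gives the example. Section~\ref{sec:conc} concludes.

\textbf{Notation:} Script letters denote subspaces, $A^{-1}\ssp V$ is an inverse
image, and $X^+$ is the Moore-Penrose inverse of $X$. The index $k$ ranges over
$\{1,2\}$. For a word $\alpha=(k_1,\dots,k_\ell)$ we write
$A^\alpha=A_{k_1}\cdots A_{k_\ell}$, with $A^\emptyset=I$, and likewise for any
other indexed pair of matrices. Appending $k$ to $\alpha$ gives the word
$\alpha k$, so that $A^{\alpha k}=A^\alpha A_k$. The backward shifts are
$(\sigma_1x)(i,j)=x(i-1,j)$ and $(\sigma_2x)(i,j)=x(i,j-1)$.

\section{Preliminary Results}\label{sec:prelim}

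\subsection{The 2D System and Its Detection Filters}

The FMII model with faults $f_1$ and $f_2$ is
\begin{equation}\label{eq:plant}
x=\sum_k\sigma_k\big(A_kx+B_ku+L_1^kf_1+L_2^kf_2\big),\qquad y=Cx,
\end{equation}
where $x(i,j)\in\R^n$ and $y(i,j)\in\R^q$. The fault signatures span the
subspaces $\ssp L_1=\spn\{L_1^1,L_1^2\}$ and $\ssp L_2=\spn\{L_2^1,L_2^2\}$. The
\emph{invariant unobservable subspace} of $(C,A_1,A_2)$ is
$\bigcap_\alpha\ker CA^\alpha$. It is the largest subspace of $\ker C$ that is
invariant under both $A_1$ and $A_2$.

A \emph{filter} is a system of any finite order of the form
\begin{equation}\label{eq:filter}
\omega=\sum_k\sigma_k\big(F_k\omega+K_ku+E_ky\big),\qquad r=M\omega-Hy.
\end{equation}
The augmented system \eqref{eq:plant}--\eqref{eq:filter} has state matrices
$A_k^e$, output matrix $C^e$ and signatures $QL_1^k$ and $QL_2^k$, where
\[
A_k^e=\begin{bmatrix}A_k&0\\E_kC&F_k\end{bmatrix},\qquad
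C^e=\begin{bmatrix}-HC&M\end{bmatrix},\qquad
Q=\begin{bmatrix}I\\0\end{bmatrix}.
\]

\subsection{The FDI Problem}

The problem is formulated in \cite{BMK} through two output injections $D_1,D_2$
and an output map $H$, while necessity is argued for filters. We treat the two
settings together.

\begin{definition}\label{def:design}
A \emph{design} is either a \emph{triple} $(D_1,D_2,H)$, with
$D_k\in\R^{n\times q}$ and $H$ a matrix with $q$ columns, or a filter
\eqref{eq:filter}. Its \emph{blind subspace} is
$\ssp B=\bigcap_\alpha\ker R_\alpha\subseteq\R^n$, where
\[
R_\alpha=HC(A+DC)^\alpha\ \text{ for a triple},\qquad
R_\alpha=C^e(A^e)^\alpha Q\ \text{ for a filter}.
\]
An \emph{unobservability subspace} is the blind subspace of a triple.
\end{definition}

For a triple, $\ssp B$ is the invariant unobservable subspace of
$(HC,A_1+D_1C,A_2+D_2C)$, so these are the finite unobservability subspaces of
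\cite[Definition~5]{BMK}. For a filter, $\ssp B=Q^{-1}\ssp N_s^e$, where
$\ssp N_s^e$ is the invariant unobservable subspace of the augmented system.

\begin{definition}\label{def:fdi}
A design \emph{detects and isolates} $f_1$ if $\ssp L_2\subseteq\ssp B$ and
$\ssp L_1\not\subseteq\ssp B$. The fault $f_1$ is \emph{detectable and isolable}
if such a design exists.
\end{definition}

\begin{remark}
This is the sense in which \cite[Theorem~4]{BMK} is proved. The first
requirement is that of \cite[Remark~4]{BMK}. The second is the sensitivity to
$f_1$ that is checked in the proof there; without it, $H=0$ would always do. For
filters, \cite[Section~IV]{BMK} assumes that the unobservable subspace
$\ssp N^e$ of the augmented system is invariant under $A_1^e$ and $A_2^e$. Since
$\ssp N_s^e\subseteq\ssp N^e\subseteq\ker C^e$, that assumption gives
$\ssp N^e=\ssp N_s^e$, so Definition~\ref{def:fdi} covers this case.
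Stabilization of the filter is a separate step in \cite{BMK} and is not part of
the theorem.
\end{remark}

If $Cv=0$, then $(A_k+D_kC)v=A_kv$ and $A_k^eQv=QA_kv$. Hence every design
satisfies
\begin{equation}\label{eq:key}
R_\emptyset v=0\quad\text{and}\quad R_{\alpha k}v=R_\alpha A_kv
\qquad\text{for all }v\in\ker C.
\end{equation}
This is the only property of an arbitrary design that we use.

\section{Invariant Subspaces}\label{sec:inv}

\subsection{The Two Algorithms}

Fix a subspace $\ssp L\subseteq\R^n$ and define
\begin{align}
\ssp W^0&=\ssp L,&
\ssp W^{\ell+1}&=\ssp L+\sum_kA_k(\ssp W^\ell\cap\ker C),&
\ssp W^*&=\ssp W^n,\label{eq:W}\\
\ssp Z^0&=\R^n,&
\ssp Z^{\ell+1}&=\ssp W^*+\Big(\ker C\cap\bigcap_kA_k^{-1}\ssp Z^\ell\Big),&
\ssp S^*&=\ssp Z^n.\label{eq:Z}
\end{align}
Both updates preserve inclusions, so the first sequence increases and the second
decreases. Each is constant once two consecutive terms agree, and its dimension
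can change at most $n$ times. Thus $\ssp W^*$ and $\ssp S^*$ are fixed points of
their updates. No minimality property of either is assumed.

\subsection{A Lower Bound for All Designs}

\begin{lemma}\label{lem:lower}
If the blind subspace $\ssp B$ of a design contains $\ssp L$, then it contains
$\ssp S^*$.
\end{lemma}

\begin{proof}
If $v\in\ssp B\cap\ker C$, then \eqref{eq:key} gives
$R_\alpha A_kv=R_{\alpha k}v=0$ for all $\alpha$, so $A_kv\in\ssp B$. Induction
in \eqref{eq:W} therefore gives $\ssp W^*\subseteq\ssp B$.

Since $\ssp S^*$ is a fixed point of \eqref{eq:Z}, each $x\in\ssp S^*$ is a sum
$w+v$ with $w\in\ssp W^*$, $Cv=0$ and $A_kv\in\ssp S^*$ for all $k$. Every
$R_\alpha$ annihilates $w$, so by \eqref{eq:key},
\[
R_\emptyset x=0,\qquad R_{\alpha k}x=R_\alpha A_kv\in R_\alpha\ssp S^*.
\]
By induction on the length of $\alpha$, we get $R_\alpha\ssp S^*=0$ for all
$\alpha$.
\end{proof}

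\subsection{A Design That Attains the Bound}

Let the columns of $W$ span $\ssp W^*$, and put $G=W(CW)^+$ and $\Pi=I-GC$. The
image of $G$ lies in $\ssp W^*$, and $C\Pi W=CW-CW(CW)^+CW=0$. Hence
\begin{equation}\label{eq:Pi}
x-\Pi x\in\ssp W^*\ \text{ for all }x\in\R^n,\qquad
\Pi\ssp W^*\subseteq\ssp W^*\cap\ker C.
\end{equation}
Consider the triple
\begin{equation}\label{eq:gains}
D_k=-A_kG,\qquad H=I-CG,
\end{equation}
for which $A_k+D_kC=A_k\Pi$ and $HC=C\Pi$.

\begin{lemma}\label{lem:upper}
The blind subspace $\ssp B$ of the triple \eqref{eq:gains} contains $\ssp L$ and
equals $\ssp S^*$.
\end{lemma}

\begin{proof}
Here $\ssp B$ is the largest subspace of $\ker C\Pi$ that is invariant under the
maps $A_k\Pi$. By \eqref{eq:Pi} and \eqref{eq:W}, we have $C\Pi\ssp W^*=0$ and
$A_k\Pi\ssp W^*\subseteq\ssp W^*$. So $\ssp L\subseteq\ssp W^*\subseteq\ssp B$,
and Lemma~\ref{lem:lower} gives $\ssp S^*\subseteq\ssp B$.

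Conversely, suppose that $\ssp B\subseteq\ssp Z^\ell$, as is true for $\ell=0$.
For $x\in\ssp B$ we have $x-\Pi x\in\ssp W^*$, $C\Pi x=0$ and
$A_k\Pi x\in\ssp B\subseteq\ssp Z^\ell$. Therefore
$x=(x-\Pi x)+\Pi x\in\ssp Z^{\ell+1}$. By induction,
$\ssp B\subseteq\ssp Z^n=\ssp S^*$.
\end{proof}

\section{The Necessary and Sufficient Condition}\label{sec:main}

\subsection{Main Results}

\begin{theorem}[{\cite[Theorem~4]{BMK}}]\label{thm:main}
For the system \eqref{eq:plant}, compute $\ssp S^*$ from
\eqref{eq:W}--\eqref{eq:Z} with $\ssp L=\ssp L_2$. Then $\ssp S^*$ is the
smallest unobservability subspace containing $\ssp L_2$, and $f_1$ is detectable
and isolable in the sense of Definition~\ref{def:fdi} if and only if
\begin{equation}\label{eq:cond}
\ssp L_1\not\subseteq\ssp S^*.
\end{equation}
In that case $f_1$ is detected and isolated both by the triple \eqref{eq:gains}
and by a filter of order $n-\dim\ssp S^*$ whose error dynamics involve neither
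$u$ nor $f_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:upper}, $\ssp S^*$ is an unobservability subspace containing
$\ssp L_2$. By Lemma~\ref{lem:lower}, it is the smallest one.

\textbf{(If part):} The triple \eqref{eq:gains} has blind subspace $\ssp S^*$,
which contains $\ssp L_2$ and, by \eqref{eq:cond}, does not contain $\ssp L_1$.

\textbf{(Only if part):} If a design detects and isolates $f_1$, then
$\ssp L_1\not\subseteq\ssp B$, while $\ssp S^*\subseteq\ssp B$ by
Lemma~\ref{lem:lower}. This gives \eqref{eq:cond}.

It remains to realize the triple as a filter. Let $P$ have full row rank and
kernel $\ssp S^*$. Since $\ssp S^*$ lies in $\ker C\Pi$ and is invariant under
each $A_k\Pi$, there are matrices $F_k$ and $M$ with
\begin{equation}\label{eq:quot}
F_kP=PA_k\Pi,\qquad MP=C\Pi.
\end{equation}
Take $K_k=PB_k$, $E_k=PA_kG$ and $H=I-CG$ in \eqref{eq:filter}. Then
$PA_k-E_kC=F_kP$, so $J=\begin{bmatrix}-P&I\end{bmatrix}$ satisfies
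$JA_k^e=F_kJ$, $C^e=MJ$ and $JQ=-P$. It follows that
\[
C^e(A^e)^\alpha Q=-MF^\alpha P=-C\Pi(A\Pi)^\alpha,
\]
and so this filter also has blind subspace $\ssp S^*$. Finally, since
$PL_2^k=0$, the error $e=\omega-Px$ obeys
\[
e=\sum_k\sigma_k\big(F_ke-PL_1^kf_1\big),\qquad r=Me.\qedhere
\]
\end{proof}

The next statement was not needed above. It contains \cite[Lemma~6]{BMK} and the
closure of unobservability subspaces under intersection.

\begin{corollary}\label{cor}
The blind subspace of any filter is an unobservability subspace. More generally,
so is any intersection of blind subspaces of designs.
\end{corollary}

\begin{proof}
Take the intersection as $\ssp L$. Lemma~\ref{lem:lower} gives
$\ssp S^*\subseteq\ssp L$. By Lemma~\ref{lem:upper}, $\ssp S^*$ is an
unobservability subspace containing $\ssp L$, and hence equal to it.
\end{proof}

Table~\ref{tab} lists the resulting procedure.

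\begin{table}[h]
\caption{Testing the condition and constructing the filter for $f_1$.}
\label{tab}
\centering
\begin{tabular}{|p{0.9\columnwidth}|}
\hline
1) Compute $\ssp W^*$ and $\ssp S^*$ from \eqref{eq:W}--\eqref{eq:Z} with
$\ssp L=\ssp L_2$.\\
2) If $\ssp L_1\subseteq\ssp S^*$, stop: no design satisfies
Definition~\ref{def:fdi}.\\
3) Otherwise form $G=W(CW)^+$, choose $P$ of full row rank with kernel
$\ssp S^*$, and solve \eqref{eq:quot}.\\
4) Use the filter \eqref{eq:filter} with $K_k=PB_k$, $E_k=PA_kG$ and $H=I-CG$.\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with the Available Proofs}

The proof in \cite{BMK}, like its 1D model \cite{MassThesis,MVW}, rests on three
preparatory results.
\begin{enumerate}
\item \emph{The two descriptions of conditioned invariance are equivalent.} In
\cite{BMK} this is Lemma~5, which uses a Banach space representation together
with Lemma~1 and Theorem~3 of that paper. Here the second inclusion in
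\eqref{eq:Pi} suffices.

\item \emph{The algorithm returns the smallest unobservability subspace.} For
this, \cite{BMK} refers to the method of \cite{ACC}. The classical argument is
dual to the theory of controllability subspaces \cite[Chapter~5]{Wonham}. It
eliminates $H$ from the definition, removes the dependence on the choice of
output injection, and compares the injections of nested subspaces. Here only one
design is ever chosen, and the gains of all others drop out through
\eqref{eq:key}.

\item \emph{Every filter induces an unobservability subspace.} This is
\cite[Lemma~6]{BMK}. Here the step is unnecessary, because
Lemma~\ref{lem:lower} applies to filters directly.
\end{enumerate}

The third step is more delicate than it looks. The argument in \cite{BMK}
identifies $Q^{-1}\ssp N_s^e$ with the largest subspace of $\ker HC$ invariant
under the maps $A_k+D_kC$, where $H$ is the filter's own matrix. For $n=1$,
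$A_k=0$, $C=1$ and the filter $\omega=\sigma_1y$, $r=\omega$, we have $H=0$. The
former subspace is then $0$ and the latter is $\R$. A different $H$ is therefore
needed in general, and Corollary~\ref{cor} supplies it.

This comparison concerns \cite{BMK} and the classical route. No line-by-line
comparison with the other extensions cited in the Introduction is claimed.

\subsection{Illustrative Example (Scope of the Theorem)}

It is noted in \cite{BMK} that its conditions are generic in nature. The
following example shows that neither direction of Theorem~\ref{thm:main} holds
if Definition~\ref{def:fdi} is replaced by the requirement that the signal $r$
depend on $f_1$ and not on $f_2$.

Let all signals vanish for $i+j<0$, and consider
\begin{gather*}
x_1=\sigma_1a,\qquad x_2=\sigma_1x_1,\qquad x_3=\sigma_2x_1,\\
x_4=\sigma_2x_2-\sigma_1x_3+\sigma_1b,\qquad x_5=\sigma_1c,\qquad
y=(x_4,x_5)^\tran.
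\end{gather*}
The inputs $a$, $b$ and $c$ have the standard basis vectors $e_1$, $e_4$ and
$e_5$ as signatures. The shifts commute, so $y=(\sigma_1b,\sigma_1c)^\tran$.

First take $(a,b,c)=(f_1,0,f_2)$. Then $\ssp W^*=\spn\{e_5\}$,
$\Pi=I-e_5e_5^\tran$ and $C\Pi(A_2\Pi)(A_1\Pi)e_1=Ce_4\neq0$. By
Lemma~\ref{lem:upper}, condition \eqref{eq:cond} holds. Yet $f_1$ has no effect
on $y$, and hence none on any residual.

Next take $(a,b,c)=(f_2,f_1,0)$. Then $\ssp W^*$ contains $e_1$, $A_1e_1=e_2$
and $A_2e_2=e_4$, so \eqref{eq:cond} fails. Yet the residual
$r=y_1=\sigma_1f_1$ reproduces $f_1$ and is independent of $f_2$.

\section{Conclusions}\label{sec:conc}

The geometric condition of \cite{BMK} follows from two facts. Every design that
is blind to $\ssp L_2$ is blind to $\ssp S^*$, and the projected system
$(C\Pi,A_1\Pi,A_2\Pi)$ is blind to exactly $\ssp S^*$. Both are proved by
induction directly from the algorithms. The result concerns the invariant
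unobservable subspace. It does not assert stability of the filter, for which
\cite{BMK} gives separate sufficient conditions.

\appendix[More Dimensions and More Faults]

The proofs never use that $k$ takes only two values. With $k\in\{1,\dots,d\}$,
they apply unchanged to FMII models in $d$ independent variables, including the
1D case and the 3D model in the appendix of \cite{BMK}. They also use nothing
about the dimension of $\ssp L_2$. To separate $f_1$ from several other faults,
let $\ssp L_2$ be the span of all their signatures.

\end{document}
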